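# A Prediction-Correction Method for Separable Monotone Variational Inequalities with Logarithmically Many Resolvent Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel decomposition methods for monotone variational inequalities evaluate the resolvent of every block in every iteration. We show that almost all of these evaluations can be omitted. We give a rule by which a block decides, from its own history alone, whether to evaluate its resolvent or to return a substitute. With this rule, the prediction-correction method of Ma, Ni, and Yu keeps its correction step and an ergodic $O(1/N)$ rate, while a block of dimension $n_i$ is evaluated only $O(n_i\log N)$ times in $N$ iterations. No master problem is solved. We assume maximal monotone blocks, the existence of a solution, the usual step size condition, and exact arithmetic. For deterministic methods with a fixed resolvent parameter, the order $n_i\log N$ is optimal when $N$ is large and at least $n_i^5$. The rule involves integrals in dimension $2n_i+2$. An explicit version solves one small second-order cone feasibility problem per iteration and uses $O(n_i^2\log N)$ evaluations.

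## 1. Introduction

Let $\mathcal X_i\subset\mathbb R^{n_i}$ be nonempty closed convex sets and let $f_i$ be continuous monotone mappings, $i=1,\dots,m$. The variational inequality with separable structure asks for $x\in\mathcal D$ such that

$$\sum_{i=1}^m\langle x_i'-x_i,f_i(x_i)\rangle\ge0\quad\forall x'\in\mathcal D,\qquad \mathcal D=\Big\{x\in\prod_i\mathcal X_i: Ax=b\Big\},\tag{1}$$

where $A=(A_1,\dots,A_m)$. Put $T_i=f_i+N_{\mathcal X_i}$, where $N_{\mathcal X_i}$ is the normal cone. The Lagrangian form of (1) is to find $u=(x,\lambda)$ with

$$A_i^T\lambda\in T_i(x_i)\quad(i=1,\dots,m),\qquad Ax=b.\tag{2}$$

The subproblems of the alternating direction method for (2) involve $A_i^TA_i$ and may be hard. Chen and Teboulle [1] avoid them by using only the resolvents of the $T_i$. For $m=2$, Ma, Ni, and Yu [2] compute in parallel the predictor

$$\tilde x_i^k=\Big(I+\tfrac1{r_i}T_i\Big)^{-1}\Big(x_i^k+\tfrac1{r_i}A_i^T\lambda^k\Big),\qquad\tilde\lambda^k=\lambda^k-\beta(A\tilde x^k-b),\tag{3}$$

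and follow it by a linear correction with a computed step size. They identify the resolvents as the main cost. Methods of this kind have an ergodic rate $O(1/N)$ [3, 4], so the standard guarantee for accuracy $\epsilon$ costs of order $1/\epsilon$ evaluations of each block.

We ask how many of these evaluations are needed if the simple parallel iteration is to be kept. The answer is logarithmically many. Our results are as follows.

1. For any sequence of resolvent arguments, a block can answer most requests without an evaluation, in such a way that the weighted sum of its answers stays close to a nonnegative combination of true answers (Theorem 10). This does not depend on the method that produces the arguments.
2. Under assumptions (A1)–(A3) below, the method of [2] with this modification has an ergodic $O(1/N)$ rate and evaluates block $i$ only $O(n_i\log N)$ times (Theorem 14). The other blocks and the coupling affect the count only inside the logarithm. With restarts the iterates converge, and the count is $O(n_i\log^2N)$ (Theorem 15).
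3. For deterministic methods with a fixed resolvent parameter, the order $n_i\log N$ cannot be improved when $N\ge n_i^5$ is large (Section 4).

Several earlier methods omit oracle calls. Combettes and Eckstein [5] activate only some blocks, but each block must be activated in every window of fixed length. Gradient sliding [6] and ProxSkip [7] lower the number of calls to a power of the inverse accuracy or of a condition number. Lazy conditional gradient methods [8] reuse stored answers.

Logarithmic counts are known for cutting-plane methods. Soleymani, Farina, and Jaillet [9] obtain one for the resolvent of the whole operator, proportional to the full dimension. The closest work is that of Dong et al. [10]. They minimize a sum of Lipschitz convex functions of $n_i$ variables with $O(n\log(n/\epsilon))$ subgradient calls in total, where $n=\sum n_i$. Ghadiri et al. [11] extend this to a prescribed weighted total. Both methods select their queries by a central computation over the entire coupled feasible set. Our bound holds for monotone operators and for every block simultaneously. It is obtained inside a first-order method, in which the blocks interact only through products with $A$ and $A^T$ and a scalar step size.

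We borrow several ideas. The lifting of $(x,v)$ to $(x,v,\langle x,v\rangle)$ goes back to Fitzpatrick [12]. Combining a few oracle answers into a certificate is the principle of [13, 14]. Choosing an output so that an exponential potential cannot increase is familiar from defensive forecasting [15]. The new step is a dichotomy: either some substitute answer keeps the potential from increasing, or the true answer to the same request reduces it by a fixed factor.

Section 2 fixes the assumptions. Section 3 describes and analyzes the algorithm. Section 4 proves the lower bound, and Section 5 concludes.

## 2. Preliminaries

**Assumptions.**

- (A1) Each $T_i$ is maximal monotone on $\mathbb R^{n_i}$, and its resolvent can be evaluated exactly. The operator need not have the form $f_i+N_{\mathcal X_i}$.
- (A2) Problem (2) has a solution.
- (A3) The parameters $r_i,\beta>0$ satisfy $\beta\,\|\sum_i r_i^{-1}A_iA_i^T\|\le1$.

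For $m=2$, the condition $r_i>2\beta\|A_i^TA_i\|$ of [2] implies (A3).

Replace $x_i$, $\lambda$, $A_i$, $b$, and $T_i(\cdot)$ by $\sqrt{r_i}\,x_i$, $\lambda/\sqrt\beta$, $\sqrt{\beta/r_i}\,A_i$, $\sqrt\beta\,b$, and $r_i^{-1/2}T_i(r_i^{-1/2}\,\cdot)$. This leaves the method unchanged. We may therefore assume

$$r_i=\beta=1,\qquad\|A\|\le1.$$

All vector norms are Euclidean unless marked otherwise. We write $J_i=(I+T_i)^{-1}$ and $J=J_1\times\dots\times J_m$.

**Properties.** The residual

$$R(u)=\big\|\big(x-J(x+A^T\lambda),\ Ax-b\big)\big\|$$

is continuous and vanishes exactly at the solutions of (2). For a maximal monotone $T$, the notation $v\in T^{[\epsilon]}(x)$ means that $\langle x-x',v-v'\rangle\ge-\epsilon$ whenever $v'\in T(x')$. The first lemma is the transportation formula of [16].

**Lemma 1.** *Let $(\hat x,\hat v,\hat t)$ be a convex combination of points $(x_j,v_j,\langle x_j,v_j\rangle)$ with $v_j\in T(x_j)$, and let $\epsilon=\hat t-\langle\hat x,\hat v\rangle$. Then $\hat v\in T^{[\epsilon]}(\hat x)$ and $\|\hat x-(I+T)^{-1}(\hat x+\hat v)\|^2\le\epsilon$.*

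*Proof.* Averaging $\langle x_j-x',v_j-v'\rangle\ge0$ gives $\epsilon+\langle\hat x-x',\hat v-v'\rangle\ge0$. For the second claim, take $x'=(I+T)^{-1}(\hat x+\hat v)$ and $v'=\hat x+\hat v-x'$. □

The next lemma collects two standard facts. The second is Grünbaum's inequality; see [17].

**Lemma 2.** *Let $y$ have a log-concave probability density on $\mathbb R^D$, and let $\xi=\langle a,y\rangle$ with $a\ne0$. Then $\mathbb E\,e^{\omega\xi}$ is finite for $\omega$ near $0$, and $\Pr(\xi\ge\mathbb E\xi)\le1-1/e$.*

## 3. The New Algorithm

We first isolate the problem that a single block faces. Fix an integer $D\ge3$ and numbers $\delta>0$ and $\tau\in(0,1]$. At step $k=0,1,\dots$ the following happens.

- We receive a number $\bar w_k>0$ and a set $\mathcal A_k\subset\mathbb R^D$ of vectors with first coordinate $1$. An oracle holds one element of $\mathcal A_k$, the *true answer*.
- We either *call* the oracle and let $a_k$ be the true answer, or *skip* and choose any $a_k\in\mathcal A_k$.
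- A weight $w_k\in[\tau\bar w_k,\bar w_k]$ is then revealed.

All data may depend on our earlier choices. Let $\mathcal E_N$ be the set of steps $k<N$ at which we called, and define

$$W_N=\sum_{k<N}w_k,\qquad S_N=\sum_{k<N}w_ka_k,\qquad\mathcal K_N=\{y\in\mathbb R^D:\langle a_k,y\rangle\ge0\ \ \forall k\in\mathcal E_N\},$$

$$Z_N=\int_{\mathcal K_N}\exp\big(-\delta\|y\|-\langle S_N,y\rangle\big)\,dy.\tag{4}$$

The first unit vector $e_1$ is interior to $\mathcal K_N$, so $Z_N>0$. If $V_D$ is the volume of the unit ball, then $Z_0=D!\,V_D\,\delta^{-D}$.

### 3.1. Description of the Algorithm

**Rule I.** If some $a\in\mathcal A_k$ satisfies

$$\int_{\mathcal K_k}\exp\big(-\delta\|y\|-\langle S_k+\bar w_ka,y\rangle\big)\,dy\le Z_k,\tag{5}$$

skip and set $a_k=a$. Otherwise call.

The second rule replaces the integral by a determinant. It keeps an invertible matrix $G$ of order $D+1$, initially $G=\delta^{-1}I$. For $a\in\mathbb R^D$, define $(\mu,g)\in\mathbb R\times\mathbb R^D$ by $(\mu,g)=G^T(0,a)$. Two updates are used.

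*Tilt by $\omega$.* Put $\rho=\sqrt{(1+\omega\mu)^2-\omega^2\|g\|^2}$ and $(p,q)=(1+\omega\mu,\omega g)/\rho$. Then set

$$G\leftarrow G(\rho L)^{-1},\qquad L=\begin{pmatrix}p&q^T\\ q&I+qq^T/(1+p)\end{pmatrix}.$$

*Cut.* Put $\nu=g/\|g\|$ and $\sigma_0=(4D-1)/(8D(D+1))$. Then set

$$G\leftarrow G\begin{pmatrix}1&0\\ \sigma_0\nu&C\end{pmatrix},\qquad C=\sqrt{1+\tfrac1{2D^2}}\,\Big(I-\Big(1-\sqrt{\tfrac D{D+1}}\Big)\nu\nu^T\Big).$$

This is a shallow cut of the ellipsoid method [18].

**Rule II.** If some $a\in\mathcal A_k$ satisfies

$$1+\bar w_k\mu\ge\sqrt{1+\bar w_k^2\|g\|^2},\tag{6}$$

skip, set $a_k=a$, and tilt by $w_k$. Otherwise call, and compute $(\mu,g)$ from the true answer. Cut if $\mu\le\|g\|/(4D)$, and tilt by $\tau\mu/\|g\|^2$ if not.

For block $i$ and a resolvent argument $z\in\mathbb R^{n_i}$, we use the convex set

$$\mathcal A(z)=\{(1,x,v,t):x+v=z,\ t\le\langle x,v\rangle\}\subset\mathbb R^{2n_i+2}.\tag{7}$$

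Its true answer has $x=J_i(z)$, $v=z-x\in T_i(x)$, and $t=\langle x,v\rangle$. Finally, let

$$M=\begin{pmatrix}I&A^T\\0&I\end{pmatrix}.$$

**Algorithm 3.**

*Phase 1 (initialization step).* Choose $u^0$, $\gamma\in(0,2)$, $\delta>0$, and an integer $N>2\delta/\gamma$. Give each block its own copy of Rule I or Rule II, with $D=2n_i+2$, $\tau=1/3$, and $\bar w_k=3\gamma/2$. Set $k=0$.

*Phase 2 (prediction step).* In parallel, each block applies its rule to $\mathcal A(x_i^k+A_i^T\lambda^k)$ and obtains $(1,\tilde x_i^k,\tilde v_i^k,\tilde t_i^k)$. Set $\tilde\lambda^k=\lambda^k-(A\tilde x^k-b)$ and $\tilde u^k=(\tilde x^k,\tilde\lambda^k)$.

*Phase 3 (correction step).* With $d^k=u^k-\tilde u^k$, set

$$u^{k+1}=u^k-\alpha_kMd^k,\qquad\alpha_k=\gamma\alpha_k^*,\qquad\alpha_k^*=\frac{\langle d^k,Md^k\rangle}{\|Md^k\|^2},\tag{8}$$

where $\alpha_k^*=1$ if $d^k=0$. Report the weight $w_k=\alpha_k$ to the blocks. Increase $k$, and return to Phase 2 if $k<N$.

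*Phase 4 (output step).* Each block projects its sum $S_N$ onto the cone generated by the true answers it has received. Dividing the projection by its first coordinate gives $(1,\hat x_i,\hat v_i,\hat t_i)$. Return $\hat u=(\hat x,\hat\lambda)$, where $\hat\lambda=W_N^{-1}\sum_k\alpha_k\tilde\lambda^k$, together with $\hat v$ and $\epsilon_i=\hat t_i-\langle\hat x_i,\hat v_i\rangle$.

*Remark 4.* If every block always calls, Phases 2 and 3 are the method of [2]. The resolvent is evaluated only at arguments requested in Phase 2.

*Remark 5.* A skipped pair $(\tilde x_i^k,\tilde v_i^k)$ need not be near the graph of $T_i$, and $\tilde x_i^k$ need not lie in $\mathcal X_i$. The output $\hat x_i$ does lie in $\mathcal X_i$, because it is a convex combination of true resolvent values.

*Remark 6.* For the set (7), test (6) is a feasibility problem with two second-order cone constraints in $n_i+1$ variables. Each update of $G$ takes $O(n_i^2)$ operations. We make no claim about the arithmetic cost of Rule I.

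### 3.2. Properties of the Rules

Put $\Gamma_N=\max\{1,\max_{k\in\mathcal E_N}\|a_k\|\}$ and

$$\Lambda_N=\log\big(2e\,\Gamma_N(3+W_N/\delta)\big).$$

Only true answers enter $\Gamma_N$. The first lemma holds however the $a_k$ were chosen.

**Lemma 7.** *If $Z_N<\infty$, there are $\theta_k\ge0$ such that*

$$\Big\|S_N-\sum_{k\in\mathcal E_N}\theta_ka_k\Big\|\le\delta.\tag{9}$$

*Moreover, $\log(Z_0/Z_N)\le D\Lambda_N$.*

*Proof.* Let $P=\sum\theta_ka_k$ be the projection of $S_N$ onto the cone generated by $\{a_k:k\in\mathcal E_N\}$, and let $y=P-S_N$. Then $y\in\mathcal K_N$ and $\langle P,y\rangle=0$. Hence

$$\delta\|y\|+\langle S_N,y\rangle=\|y\|(\delta-\|y\|).$$

Suppose that $\|y\|>\delta$. The function $\delta\|\cdot\|+\langle S_N,\cdot\rangle$ is then negative at $y+\varepsilon e_1\in\operatorname{int}\mathcal K_N$ for small $\varepsilon>0$. By continuity and homogeneity it is negative on an open cone in $\mathcal K_N$, so $Z_N=\infty$. This contradiction proves (9).

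The first coordinate of (9) gives $\sum\theta_k\le W_N+\delta$. Consider the ball with center $\vartheta e_1$ and radius $\vartheta/\Gamma_N$, where $\vartheta>0$. On this ball, $\|y\|\le2\vartheta$ and $0\le\langle a_k,y\rangle\le2\vartheta$ for $k\in\mathcal E_N$. Thus the ball lies in $\mathcal K_N$, and on it

$$\delta\|y\|+\langle S_N,y\rangle\le2\delta\|y\|+\langle P,y\rangle\le2\vartheta(W_N+3\delta).$$

Taking $\vartheta=D/(2W_N+6\delta)$ gives $Z_N\ge V_D(\vartheta/\Gamma_N)^De^{-D}$. The second claim follows from $D!\le D^D$. □

The next lemma is the dichotomy mentioned in the introduction.

**Lemma 8.** *Under Rule I, $Z_N\le Z_0\exp(-\tau|\mathcal E_N|/e)$.*

*Proof.* We argue by induction, so assume $Z_k<\infty$. Normalize the integrand of $Z_k$ to a probability density, which is log-concave. Put $\xi=\langle a_k,y\rangle$ and $\varphi(\omega)=\mathbb E\,e^{-\omega\xi}$. The function $\varphi$ is convex and lower semicontinuous, and $\varphi(0)=1$.

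If step $k$ is skipped, then $\varphi(\bar w_k)\le1$. Convexity gives $Z_{k+1}/Z_k=\varphi(w_k)\le1$.

Suppose that step $k$ is a call. Every element of $\mathcal A_k$ fails (5), and in particular the true answer does. Hence $\varphi(\bar w_k)>1$, possibly with value $+\infty$. Let $\omega$ minimize $\varphi$ on $[0,\bar w_k]$. Then $\varphi(\omega)\le1$ and $\omega<\bar w_k$.

Multiply the density by $e^{-\omega\xi}/\varphi(\omega)$. The result is again a log-concave probability density. By Lemma 2, $\varphi$ is finite, and hence differentiable, near $\omega$. Minimality gives $\varphi'(\omega)\ge0$, which says that $\xi$ has nonpositive mean under the new density. Lemma 2 now yields

$$\mathbb E\big[e^{-\bar w_k\xi}\mathbf 1_{\xi\ge0}\big]\le\mathbb E\big[e^{-\omega\xi}\mathbf 1_{\xi\ge0}\big]\le(1-1/e)\varphi(\omega)\le1-1/e.$$

The function $\chi(w)=\mathbb E[e^{-w\xi}\mathbf 1_{\xi\ge0}]$ is convex and satisfies $\chi(0)\le1$. Therefore

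$$\frac{Z_{k+1}}{Z_k}=\chi(w_k)\le1-\frac{w_k}{e\,\bar w_k}\le e^{-\tau/e}.\qquad\square$$

**Lemma 9.** *Rule II is well defined, and under it $Z_N\le Z_0\exp(-\tau|\mathcal E_N|/(32D))$.*

*Proof.* Let $\mathcal L=\{(\zeta,\eta)\in\mathbb R\times\mathbb R^D:\zeta\ge\|\eta\|\}$, and let $G_k$ be the matrix before step $k$. We prove the following invariant by induction:

> If $y\in\mathcal K_k$ and $s\ge\|y\|$, then $(\zeta,\eta)=G_k^{-1}(s,y)$ lies in $\mathcal L$, and $\zeta\le\delta s+\langle S_k,y\rangle$.

It holds for $k=0$. In these coordinates, $\langle a_k,y\rangle=\mu\zeta+\langle g,\eta\rangle$.

We first describe a tilt with $1+\omega\mu>\omega\|g\|$. Since $p>0$ and $p^2-\|q\|^2=1$, the matrix $L$ is a hyperbolic rotation. It has determinant $1$ and maps $\mathcal L$ onto itself. The tilt therefore preserves membership in $\mathcal L$, replaces $\zeta$ by $\zeta+\omega\langle a_k,y\rangle$, and multiplies $|\det G|$ by $\rho^{-D-1}$.

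*Case 1: a skip.* The function $\omega\mapsto1+\omega\mu-\sqrt{1+\omega^2\|g\|^2}$ is concave, vanishes at $0$, and is nonnegative at $\bar w_k$. It is thus nonnegative at $w_k$, so the tilt is defined and $\rho\ge1$. The invariant is preserved, and $|\det G|$ does not increase.

*Case 2: a call with $\mu>\|g\|/(4D)$.* Here $\mu>0$, and the failure of (6) gives $2\mu<\bar w_k\|g\|^2$. Hence $g\ne0$ and $\omega=\tau\mu/\|g\|^2\le w_k$. Also,

$$\rho^2\ge1+(2\tau-\tau^2)\frac{\mu^2}{\|g\|^2}\ge1+\frac{\tau}{16D^2}.$$

It follows that $\log|\det G|$ falls by at least $\tau(D+1)/(32D^2+2)\ge\tau/(32D)$. The invariant is preserved because $\omega\le w_k$ and $\langle a_k,y\rangle\ge0$ on $\mathcal K_{k+1}$.

*Case 3: a call with $\mu\le\|g\|/(4D)$.* Applying the invariant to $(s,y)=(1,e_1)$ gives $\mu\zeta+\langle g,\eta\rangle=1$ with $\zeta\ge0$. Thus $g\ne0$.

Let $\|\eta\|\le1$ and $\mu+\langle g,\eta\rangle\ge0$. Then $\sigma=\langle\nu,\eta\rangle$ lies in $[-1/(4D),1]$, so

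$$\|\eta\|^2+\frac1D\Big(\sigma+\frac1{4D}\Big)(\sigma-1)\le1.$$

Completing the square gives

$$\Big(1+\frac1D\Big)(\sigma-\sigma_0)^2+\|\eta-\sigma\nu\|^2\le1+\frac1{2D^2}.$$

In other words, $\eta=\sigma_0\nu+C\eta'$ with $\|\eta'\|\le1$. By homogeneity, the cut preserves membership in $\mathcal L$ for $y\in\mathcal K_{k+1}$. It leaves $\zeta$ unchanged, while $\langle S_{k+1},y\rangle\ge\langle S_k,y\rangle$ for such $y$. So the invariant is preserved. Since $D\ge3$,

$$2\log\det C\le\frac1{2D}-\frac1{D+1}\le-\frac1{4D}.$$

In all cases the invariant holds, and each call lowers $\log|\det G|$ by at least $\tau/(32D)$. The invariant gives

$$\frac{Z_N}\delta=\int_{\mathcal K_N}\int_{\|y\|}^\infty e^{-\delta s-\langle S_N,y\rangle}\,ds\,dy\le|\det G_N|\int_{\mathcal L}e^{-\zeta}\,d\zeta\,d\eta,$$

with equality for $N=0$. Thus $Z_N/Z_0\le|\det G_N|/|\det G_0|$, which proves the claim. □

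Lemmas 7–9 together give the following theorem.

**Theorem 10.** *Under either rule, for all admissible data and every $N$, there are $\theta_k\ge0$ satisfying (9). The number of calls satisfies*

$$|\mathcal E_N|\le\frac e\tau D\Lambda_N\quad\text{(Rule I)},\qquad|\mathcal E_N|\le\frac{32}\tau D^2\Lambda_N\quad\text{(Rule II)}.$$

For resolvents, this means that the answers are monotone in the aggregate against the whole graph of the operator.

**Corollary 11.** *Apply either rule to $\mathcal A(z^0),\mathcal A(z^1),\dots$, where the $z^k$ are arbitrary, and write $a_k=(1,\tilde x^k,\tilde v^k,\tilde t^k)$. Then, for all $N$ and all $v'\in T_i(x')$,*

$$\sum_{k<N}w_k\langle\tilde x^k-x',\tilde v^k-v'\rangle\ge-\delta\Big(1+\tfrac12\|x'\|^2+\tfrac12\|v'\|^2\Big).\tag{10}$$

*Proof.* Let $y=(\langle x',v'\rangle,-v',-x',1)$. Then $\|y\|\le1+\frac12\|x'\|^2+\frac12\|v'\|^2$, and

$$\langle a_k,y\rangle=\langle\tilde x^k-x',\tilde v^k-v'\rangle+\tilde t^k-\langle\tilde x^k,\tilde v^k\rangle.$$

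By (7), the left side of (10) is at least $\langle S_N,y\rangle$. For true answers, monotonicity gives $\langle a_k,y\rangle\ge0$. Hence (9) yields $\langle S_N,y\rangle\ge-\delta\|y\|$. □

### 3.3. Contractive Properties

The next lemma is purely algebraic and holds whether or not blocks skip. It also shows that the weights $\alpha_k$ lie in the range declared in Phase 1.

**Lemma 12.** *Let $F^k=(\tilde v^k-A^T\tilde\lambda^k,\ A\tilde x^k-b)$. Then $F^k=Md^k$ and $\frac12\le\alpha_k^*\le\frac32$. For every $u$,*

$$2\sum_{k<N}\alpha_k\langle\tilde u^k-u,F^k\rangle\le\|u^0-u\|^2-\|u^N-u\|^2.\tag{11}$$

*Proof.* The identity $F^k=Md^k$ follows from $\tilde v^k=x^k-\tilde x^k+A^T\lambda^k$ and the definition of $\tilde\lambda^k$. Write $Md^k=(p,q)$, so that $d^k=(p-A^Tq,q)$. Then

$$\langle d^k,Md^k\rangle=\|Md^k\|^2-\langle A^Tq,p\rangle,\qquad|\langle A^Tq,p\rangle|\le\tfrac12\|Md^k\|^2.$$

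This bounds $\alpha_k^*$. By (8),

$$\|u^k-u\|^2-\|u^{k+1}-u\|^2=2\alpha_k\langle\tilde u^k-u,F^k\rangle+\alpha_k(2\alpha_k^*-\alpha_k)\|F^k\|^2.$$

The last term is nonnegative, and summation gives (11). □

Fix a solution $u^*=(x^*,\lambda^*)$ and define

$$\Theta^2=\|u^0-u^*\|^2+\delta(2m+\|u^*\|^2),\qquad U=\|u^*\|+\frac{10\Theta}\gamma,\qquad\Gamma=1+U^2.$$

The algorithm does not use these quantities.

**Lemma 13.** *For every $k$,*

$$\|u^k-u^*\|\le\Theta,\qquad\|d^k\|\le8\Theta/\gamma,\qquad\|\tilde x^k\|\le U,\qquad\|\tilde v^k\|\le U.$$

*Every true answer has norm at most $\Gamma$.*

*Proof.* Let $v^*=A^T\lambda^*$. Since $Ax^*=b$, the terms involving $A$ cancel in

$$\langle\tilde u^k-u^*,F^k\rangle=\sum_i\langle\tilde x_i^k-x_i^*,\tilde v_i^k-v_i^*\rangle.$$

Apply (10) to each block, use $\|v^*\|\le\|\lambda^*\|$, and substitute into (11). Both inequalities hold for every number of steps, so $\|u^k-u^*\|\le\Theta$.

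Next, $\|M^{-1}\|\le2$ and $\alpha_k\ge\gamma/2$. Hence $\|d^k\|\le2\|u^{k+1}-u^k\|/\alpha_k\le8\Theta/\gamma$. Both $\|\tilde x^k\|$ and $\|\tilde v^k\|$ are at most $\|u^k\|+\|d^k\|\le U$. A true answer therefore has squared norm at most $1+2U^2+U^4=\Gamma^2$. □

We can now prove the main result.

**Theorem 14.** *Assume (A1)–(A3), with the scaling of Section 2, and put $\Lambda=\log(17\Gamma(1+N/\delta))$.*

*(a) In $N$ iterations, Algorithm 3 evaluates $J_i$ at most $17(n_i+1)\Lambda$ times if block $i$ uses Rule I, and at most $384(n_i+1)^2\Lambda$ times if it uses Rule II.*

*(b) The output satisfies $\hat v_i\in T_i^{[\epsilon_i]}(\hat x_i)$ for every $i$. With $\hat F=(\hat v-A^T\hat\lambda,\ A\hat x-b)$,*

$$\|\hat F\|\le\frac{4(\Theta+\sqrt m\,\Gamma\delta)}{\gamma N},\qquad\sum_i\epsilon_i\le\frac{144\,\Theta^2/\gamma^2+8m\Gamma^2\delta}{\gamma N}.\tag{12}$$

*(c) The residual satisfies $R(\hat u)\le\|\hat F\|+(\sum_i\epsilon_i)^{1/2}$.*

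*Proof.* Write $W=W_N$. By Lemma 12, $\gamma N/2\le W\le3N$. Part (a) follows from Theorem 10 with $\tau=1/3$, $D=2n_i+2$, and $\Gamma_N\le\Gamma$.

For (b), let a bar denote the average over $k<N$ with weights $\alpha_k/W$. Thus $\bar u=(\bar x,\hat\lambda)$ is the average of the predictors. By (8),

$$\bar F=(\bar v-A^T\hat\lambda,\ A\bar x-b)=\frac{u^0-u^N}W,\qquad\|\bar F\|\le\frac{2\Theta}W.\tag{13}$$

The terms involving $A$ cancel in $\langle\tilde u^k-\bar u,F^k-\bar F\rangle$. Using $\tilde t_i^k\le\langle\tilde x_i^k,\tilde v_i^k\rangle$ and then (11), we obtain

$$\begin{aligned}\sum_i\big(\bar t_i-\langle\bar x_i,\bar v_i\rangle\big)&\le\frac1W\sum_k\alpha_k\langle\tilde x^k-\bar x,\tilde v^k-\bar v\rangle\\&=\frac1W\sum_k\alpha_k\langle\tilde u^k-\bar u,F^k\rangle\le\frac{\|u^0-\bar u\|^2}{2W}\le\frac{72\,\Theta^2}{\gamma^2W}.\end{aligned}\tag{14}$$

The last step uses $\|u^0-\bar u\|\le2\Theta+8\Theta/\gamma\le12\Theta/\gamma$.

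It remains to pass from the averages to the output. Fix a block, and let $\bar a=(1,\bar x_i,\bar v_i,\bar t_i)=S_N/W$. Let $W'$ be the first coordinate of the projection in Phase 4. By (9), $|W'-W|\le\delta<W$, so $W'>0$ and Phase 4 is well defined.

The vector $\hat a=(1,\hat x_i,\hat v_i,\hat t_i)$ is a convex combination of true answers. Hence $\|\hat a\|\le\Gamma$, and Lemma 1 gives $\hat v_i\in T_i^{[\epsilon_i]}(\hat x_i)$. From $W(\bar a-\hat a)=(S_N-W'\hat a)+(W'-W)\hat a$ we get

$$\|\bar a-\hat a\|\le\kappa:=2\Gamma\delta/W.\tag{15}$$

Consequently $\|\hat F-\bar F\|\le\sqrt m\,\kappa$, and

$$\epsilon_i\le\bar t_i-\langle\bar x_i,\bar v_i\rangle+(1+2U)\kappa\le\bar t_i-\langle\bar x_i,\bar v_i\rangle+2\Gamma\kappa.$$

Together with (13), (14), and $W\ge\gamma N/2$, these estimates give (12).

Part (c) follows from Lemma 1 and the nonexpansiveness of $J$. □

With $\delta=0$, (12) is the bound that the same calculation gives for the averaged predictors of the unmodified method. Decreasing $\delta$ costs only $\log(1/\delta)$ in the evaluation count. For problem (1), part (b) gives the usual gap estimate: for all $x'\in\prod_i\mathcal X_i$ and all $\lambda'$,

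$$\big\langle\hat u-u',\big(f(x')-A^T\lambda',\ Ax'-b\big)\big\rangle\le\sum_i\epsilon_i+\|\hat F\|\,\|\hat u-u'\|,$$

where $f=(f_1,\dots,f_m)$ and $u'=(x',\lambda')$.

Convergence of the iterates themselves is obtained by restarting.

**Theorem 15.** *Assume (A1)–(A3). Run Phases 1–3 in stages $j=1,2,\dots$, with $N=2^j$ and $\delta=2^{-j}$, resetting the rules at each stage. Start stage $j+1$ from the average $W^{-1}\sum_k\alpha_ku^k$ of stage $j$. Then the whole sequence of iterates converges to a solution of (2). In the first $K$ iterations, block $i$ is evaluated $O(n_i\log^2K)$ times under Rule I and $O(n_i^2\log^2K)$ times under Rule II.*

*Proof.* The condition $N>2\delta/\gamma$ is needed only for Phase 4, and it holds for large $j$. Let $u_j$ be the starting point of stage $j$, and let $u^*$ be any solution. By Lemma 13 and convexity, $u_{j+1}$ and every iterate of stage $j$ have squared distance from $u^*$ at most

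$$\|u_j-u^*\|^2+2^{-j}(2m+\|u^*\|^2).\tag{16}$$

Hence $\Theta$ and $\Gamma$ are bounded uniformly in $j$. By Theorem 14(a), stage $j$ makes $O(n_ij)$ or $O(n_i^2j)$ evaluations. This gives the counts.

In stage $j$ we have $u_{j+1}-\bar u=M^{-1}(u^0-u^N)/W$, which tends to $0$. By (15), $\bar u-\hat u\to0$, and by Theorem 14, $R(\hat u)\to0$. So the bounded sequence $\{u_j\}$ has a cluster point $u^\infty$ that solves (2). Applying (16) with $u^*=u^\infty$ shows that all iterates converge to $u^\infty$. □

*Remark 16.* Corollary 11 can replace monotonicity in any analysis that sums it, with weights, against fixed points of the graph. For example, let $\|A\|<1$. The method of Chen and Teboulle [1] uses the arguments $x_i^k+A_i^T(\lambda^k-Ax^k+b)$ and sets $u^{k+1}=\tilde u^k$. Then $F^k=H(u^k-u^{k+1})$ with $H=\operatorname{diag}(I-A^TA,I)$, so (11) holds in the $H$-norm with $\alpha_k=1$. The proof of Theorem 14 applies, with constants that also depend on $1/(1-\|A\|^2)$.

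## 4. Optimality of the Evaluation Count

We now show that the count of Rule I has the right order even for one uncoupled block, and even if the resolvent may be evaluated at arbitrary points. The proof adapts the resisting oracle of Nemirovski and Yudin [19], with offsets as in [20].

**Theorem 17.** *Let $n,L\ge1$ be integers. Consider a deterministic method that accesses an operator $T$ on $\mathbb R^n$ through fewer than $nL$ evaluations of $J=(I+T)^{-1}$. There is a finite convex function $\phi$ with a minimizer in the unit ball such that, for $T=\partial\phi$, the output $z$ satisfies*

$$\|z-Jz\|\ge\frac{64^{-L}}{16n^2}.$$

*Proof.* We first allow a minimizer of norm at most $\frac43\sqrt n$ and rescale at the end. Regard the output as one more query, and add queries until there are $nL$. Divide them into consecutive groups $l=0,\dots,L-1$ of size $n$. Put

$$\rho_l=4^{-l},\qquad\Delta=\frac{4^{-L}}{2n},\qquad h=\frac{4^{-L}\Delta}4,\qquad c^0=0.$$

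Let $z$ be query $j\in\{1,\dots,n\}$ of group $l$. Among the coordinates not yet chosen in this group, choose $p$ maximizing $|z_p-c_p^l|$. Set $c_p^{l+1}=c_p^l\pm\rho_l$, with the sign chosen so that $|z_p-c_p^{l+1}|=|z_p-c_p^l|+\rho_l$. Define the piece

$$\psi_{l,j}(x)=4^{-l}\big(|x_p-c_p^{l+1}|-\rho_l/3-j\Delta\big).$$

Answer the query with the resolvent for $h$ times the maximum of $0$ and the pieces defined so far. Let $\phi$ be the corresponding function with all $nL$ pieces.

We check that the answers are correct for $\phi$. By the choice of $p$, each later piece of group $l$ is at most $\psi_{l,j}(z)-4^{-l}\Delta$ at $z$. Moreover, $\mu=\|z-c^{l+1}\|_\infty$ is at least $\rho_l$ and is attained at a coordinate already chosen. Since $n\Delta\le\rho_l/8$, some piece already defined is at least $4^{-l}\mu/2$ at $z$.

For $l'>l$ we have $\|c^{l'+1}-c^{l+1}\|_\infty\le\rho_l/3$. So every piece of a later group is at most $4^{-l}\mu/3$ at $z$. Altogether, every later piece lies at least $4^{-L}\Delta=4h$ below the current maximum at $z$.

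All pieces are $1$-Lipschitz, so $\phi$ agrees with the current function within distance $2h$ of $z$. The answer lies within distance $h$ of $z$. It is therefore a local, and hence global, minimizer of $\phi+\frac12\|\cdot-z\|^2$, as required.

All pieces are nonpositive at $c^L$. Thus $c^L$ minimizes $\phi$, with $\phi(c^L)=0$ and $\|c^L\|\le\frac43\sqrt n$. For any query $z$, put $x=Jz$. Then $\phi(x)\ge\phi(z)-h^2\ge h4^{-l}\mu/4$. On the other hand, since $Jc^L=c^L$,

$$\phi(x)\le\langle z-x,x-c^L\rangle\le\|z-x\|\,\|z-c^L\|\le\tfrac43\sqrt n\,\mu\,\|z-x\|.$$

Hence $\|z-x\|\ge\frac3{32}64^{-L}n^{-3/2}$.

Finally, let $s=\frac43\sqrt n$, apply the construction to the queries multiplied by $s$, and use the function $s^{-2}\phi(s\,\cdot)$. This divides both the minimizer and the residual by $s$, and $9/128>1/16$. □

Take $m=1$, $A=0$, $b=0$, $u^0=0$, and $\gamma=\delta=1$. If some solution has norm at most $1$, Theorem 14 gives $R(\hat u)\le C/\sqrt N$ with an absolute constant $C$. For large $N\ge n^5$, Theorem 17 shows that every deterministic method with this guarantee and this resolvent needs $\Omega(n\log N)$ evaluations. Rule I attains this order.

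## 5. Conclusions

A parallel prediction-correction method can keep its correction step and its ergodic $O(1/N)$ rate while evaluating a block of dimension $n_i$ only $O(n_i\log N)$ times. Each block decides locally when to evaluate. For deterministic methods with a fixed resolvent parameter, this order is optimal for large $N\ge n_i^5$.

The saving appears when $N$ is large compared with the block dimension, and it concerns evaluations rather than total arithmetic. It is therefore relevant to small blocks with expensive resolvents. Our analysis assumes exact arithmetic, and we have not tested the rules numerically. We do not know whether a rule as simple as Rule II can attain the count of Rule I.
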